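# On the local optimality of a restarted nonlinear conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a function on a Hilbert space has a Lipschitz continuous Hessian near a strong local minimizer, and that the spectrum of the Hessian at the minimizer lies in a given compact set $E$. For every $E$, the worst case number of gradients needed to reach high accuracy from a sufficiently close starting point is determined up to an absolute constant factor. The lower bound holds in infinite (or sufficiently high) dimension for all deterministic methods, including quasi-Newton and truncated Newton methods, even if they know $E$.

The upper bound is attained by Neumaier's conjugate gradient method with a new restart condition. The method uses no information on $E$, stores a fixed number of vectors, needs no Wolfe condition, and never restarts on a strictly convex quadratic. For a class of spectra that includes the eigenvalues $1+j^{-a}$, a variant is asymptotically optimal with the factor 1.

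**Keywords:** conjugate gradients, restart conditions, loss of conjugacy, local convergence, superlinear convergence, oracle complexity

**2020 MSC Classification:** 90C30, 90C60, 65F10

## 1 Introduction

Let $f$ be a twice continuously differentiable function on a real Hilbert space $H$, with gradient $g(x)$ and Hessian $G(x)$. We ask how many gradients are needed to approximate a strong local minimizer $\hat x$ from a nearby point. Given $K\ge2$ and a nonempty compact set $E\subset[2/K,K/2]$, we say that $f$, with its minimizer $\hat x$, belongs to $\mathcal F(E,K)$ if

$$g(\hat x)=0,\qquad \operatorname{spec}G(\hat x)\subset E,\qquad \|G(x)-G(x')\|\le K\|x-x'\| \tag{1}$$

for all $x,x'$ within distance $K^{-2}$ of $\hat x$.

For quadratic functions the answer is classical. Let $D(t)$ be the least degree of a polynomial $P$ with $P(0)=1$ and $|P|\le e^{-t}$ on $E$. Linear conjugate gradients reduce the error by $e^{-t}$ in about $D(t)$ steps, and in high dimension no method does essentially better (Nemirovsky [14]). This accounts for the benefit of clustered eigenvalues, and for superlinear convergence when the Hessian is a compact perturbation of the identity (Winther [21]).

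Much less is known for other functions. Without restarts, nonlinear conjugate gradients may converge only linearly (Crowder & Wolfe [5]). Periodic restarts give $n$-step quadratic convergence in $\mathbb R^n$ (Cohen [4]), which says nothing when $n$ exceeds the number of iterations. Powell [19] and Neumaier [16] restart when successive gradients are far from conjugate. Neumaier proves local Q-linear convergence under such a condition; see also Neumaier, Kimiaei & Azmi [17].

Explicit bounds in terms of the condition number are given by Das Gupta et al. [7], and Karimi & Vavasis [11] reach the optimal dependence on it by adding subspace minimization steps. Finer spectral information has been exploited in special cases by other methods. Goujaud et al. [9] tune a heavy ball method to known eigenvalue intervals. Kuruzov, Dorofeev & Gasnikov [12] treat subspace minimization when the Hessian is a multiple of the identity plus a term of low rank. We know of no earlier result that identifies the complexity of $\mathcal F(E,K)$ for general $E$, or a method that attains it.

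This paper provides both. For $t\ge\log K$ put

$$E_t=\{z\in\mathbb R:\operatorname{dist}(z,E)\le e^{-t}\}\subset[1/K,K].$$

Let $d(t)$ be the least degree of a polynomial $P$ with $P(0)=1$ and $|P|\le e^{-t}$ on $E_t$, and let

$$\Phi(s,t)=\int_s^t\frac{d(u)}{u}\,du. \tag{2}$$

The task is to reduce the distance to $\hat x$ from at most $e^{-s}$ to at most $e^{-t}$. Let $N(s,t)$ be the worst case number of gradients needed by the best deterministic method, and let $N_{\rm CG}(s,t)$ be the number needed by Algorithm 3.1 below. We prove that there is an absolute constant $C$ such that

$$\tfrac1{24}\,\Phi(2s,t)\le N(s,t)\le N_{\rm CG}(s,t)\le60\,\Phi(s/2,t) \tag{3}$$

whenever $\dim H=\infty$, $s\ge C\log K$ and $t\ge2s$. The two integrals differ by a term independent of $t$. Hence, at high accuracy, unlimited memory and knowledge of $E$ together gain at most an absolute factor over conjugate gradients.

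Sets like $E_t$ are familiar from Greenbaum's analysis [10] of conjugate gradients in finite precision. They can require much higher degrees than $E$ itself (Musco, Musco & Sidford [13]). There the delay is caused by the short recurrence. By (3), for nonquadratic functions it is inherent in the problem.

Section 2 proves the lower bound. Section 3 introduces the restart condition, which is analyzed in Section 4. Section 5 completes the proof of (3) and compares the result with the quadratic case.

**Notation.** We write $x^Ty$ for the inner product. A fixed preconditioner is covered by the choice of this product. We put $A=G(\hat x)$, $f_k=f(x_k)$ and $g_k=g(x_k)$. Arithmetic is exact. The letter $C$ denotes a sufficiently large absolute constant, which may grow from one statement to the next. For a nonempty compact set $X\subset(0,\infty)$, let

$$\varepsilon_n(X)=\min\Big\{\max_{X}|P| : \deg P\le n,\ P(0)=1\Big\}.$$

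Powers of $1-z/K$ show that $1\le D(t)\le d(t)\le2K^2t$. Powers of a polynomial admissible for $d(s)$ show that $d(t)\le\lceil t/s\rceil d(s)$ for $t\ge s$, so that $d(t)/t\le2d(s)/s$. Therefore

$$\Phi(s,4s)\le6\,d(s),\qquad d(s)\le10\,\Phi(4s/5,s), \tag{4}$$

provided all arguments are at least $\log K$.

## 2 A lower bound for deterministic methods

A *method* is a deterministic procedure that knows $E,K,s,t$ and a starting point $x_0$. It may request values $f(x)$, gradients $g(x)$ and products $G(x)v$ for arbitrary $x$ and $v$, and it finally returns a point. We count only the requests for gradients and products. Any finite number of function values between these is free.

Then $N(s,t)$ is the least count with which some method returns a point within $e^{-t}$ of $\hat x$, for every $f\in\mathcal F(E,K)$ with $\|x_0-\hat x\|\le e^{-s}$.

We begin with a form of the classical worst case construction for quadratics (cf. [14]). Recall that a positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.

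**2.1. Lemma.** *Let $X\subset[1/K,K]$ be compact, $n\ge1$, and $\varepsilon=\varepsilon_{n-1}(X)>0$. Then there is a symmetric tridiagonal matrix $T$ of order $n$, with nonpositive off-diagonal entries and eigenvalues in $X$, such that $(T^{-1})_{n1}\ge\varepsilon/K$.*

*Proof.* Since $\varepsilon>0$, the set $X$ has at least $n$ points. By the alternation theorem, the optimal polynomial takes the values $\pm\varepsilon$ alternately at points $z_1<\dots<z_n$ of $X$. Put $\omega(z)=\prod(z-z_i)$ and $\Omega=\sum1/|\omega'(z_i)|$. The signs of the $\omega'(z_i)$ alternate too, so Lagrange interpolation at $0$ gives

$$1=\varepsilon|\omega(0)|\sum_i\frac1{z_i|\omega'(z_i)|}\ge\frac{\varepsilon\,|\omega(0)|\,\Omega}{K}.$$

Give $z_i$ the weight $1/(\Omega|\omega'(z_i)|)$. Let $T$ represent multiplication by $z$ in the basis of orthonormal polynomials, with signs chosen to make its off-diagonal entries nonpositive.

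We have $\sum P(z_i)/\omega'(z_i)=0$ whenever $\deg P\le n-2$. Hence the last orthonormal polynomial has, up to a common sign, the values $\operatorname{sign}\omega'(z_i)$. Thus

$$(T^{-1})_{n1}=\Big|\sum_i\frac1{\Omega z_i\omega'(z_i)}\Big|=\frac1{\Omega|\omega(0)|}\ge\frac\varepsilon K.\qquad\square$$

We join such matrices into a chain, with one block for each level of accuracy. Their eigenvalues are moved into $E$ by corrections that a method cannot see before it has worked through the block.

The use of chains and adaptive rotations is due to Nemirovsky & Yudin [15]; we follow the formulation of Carmon et al. [2]. A chain that yields the iterated logarithm in the complexity of Newton-type methods appears in Arjevani, Shamir & Shiff [1].

**2.2. Theorem.** *If $\dim H=\infty$, $s\ge C\log K$ and $t\ge2s$, then*

$$N(s,t)\ge\tfrac1{24}\,\Phi(2s,t).$$

*Proof.* (i) *The chain.* Put $t_j=2s\cdot4^{j-1}$, and let $J$ be the largest index with $t_J\le t$. Let $n_j\ge1$ be the least integer with $\varepsilon_{n_j}(E_{t_j})\le e^{-t_j/4}$. Taking fourth powers gives $d(t_j)\le4n_j$. So by (4),

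$$n:=\sum_{j=1}^Jn_j\ge\frac1{24}\sum_{j=1}^J\Phi(t_j,4t_j)\ge\frac1{24}\Phi(2s,t).$$

We show that $N(s,t)\ge n$.

Lemma 2.1 provides matrices $T_j$ of order $n_j$ with eigenvalues in $E_{t_j}$ and $(T_j^{-1})_{n_j1}\ge e^{-t_j/4}/K$. Form a symmetric tridiagonal matrix $T$ with these diagonal blocks. For $j<J$, couple the last index $\ell_j$ of block $j$ to the index $\ell_j+1$ by the entry $-e^{-t_j}$. The eigenvalues of $T$ are at least $2/K-3e^{-2s}\ge1/K$. With $\rho_1=e^{-s}/K$, the vector

$$\hat y=\rho_1T^{-1}e_1$$

is therefore nonnegative and has norm at most $e^{-s}$.

Let $\zeta_j$ be its component with index $\ell_j$, and put $\rho_{j+1}=e^{-t_j}\zeta_j$. The rows of $T\hat y=\rho_1e_1$ in block $j$, together with nonnegativity, give $\zeta_j\ge\rho_je^{-t_j/4}/K$. If $\rho_j\ge e^{-t_j/2}/K$, which is true for $j=1$, then

$$\zeta_j\ge K^{-2}e^{-3t_j/4}\ge r_j:=e^{-7t_j/8}, \tag{5}$$

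and $\rho_{j+1}\ge e^{-2t_j}=e^{-t_{j+1}/2}$. By induction, (5) holds for all $j$.

(ii) *The corrections.* Let $T_j'$ have the eigenvectors of $T_j$, with each eigenvalue moved to a nearest point of $E$. Let $I_j$ consist of the indices of block $j$ and, if $j<J$, the index $\ell_j+1$. Let $\Delta_j$ be the symmetric matrix supported on $I_j\times I_j$ that changes $T_j$ to $T_j'$ and cancels the coupling to the next block. Then $\|\Delta_j\|\le2e^{-t_j}$.

Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Let $\xi_j$ be the projection of $y-\hat y$ onto the coordinates in $I_j$, and define

$$F(y)=\tfrac12y^TTy-\rho_1e_1^Ty+\sum_{j=1}^J\psi_j(y),\qquad \psi_j(y)=\tfrac12\chi\big(\|\xi_j\|^2/r_j^2\big)\,\xi_j^T\Delta_j\xi_j .$$

Then $\nabla F(\hat y)=0$, and $\nabla^2F(\hat y)=\operatorname{diag}(T_1',\dots,T_J')$ has its spectrum in $E$. By scaling, the third derivative of $\psi_j$ is bounded by an absolute multiple of $\|\Delta_j\|/r_j\le2e^{-t_j/8}$. For large $C$ these bounds have sum at most $1$. Hence $F\in\mathcal F(E,K)$.

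Let $L_i=\operatorname{span}(e_1,\dots,e_i)$ and $L_0=\{0\}$. We claim that

$$y,v\in L_{i-1}\quad\Longrightarrow\quad\nabla F(y)\in L_i,\quad\nabla^2F(y)v\in L_i. \tag{6}$$

The assertion on the gradient is clear for the quadratic part of $F$. If $\ell_j<i$, then $\nabla\psi_j(y)\in L_i$ because $I_j\subset\{1,\dots,i\}$. If $\ell_j\ge i$, then $\|\xi_j\|\ge\zeta_j\ge r_j$, so $\psi_j$ vanishes near $y$. The assertion on the Hessian follows by differentiation within $L_{i-1}$.

(iii) *The rotation.* We may take $x_0=0$. Fix $\mu\in E$. For orthonormal vectors $U=(u_1,\dots,u_n)$ in $H$, the function

$$f(x)=F(U^Tx)+\tfrac\mu2\big(\|x\|^2-\|U^Tx\|^2\big)$$

belongs to $\mathcal F(E,K)$, with $\hat x=U\hat y$.

Run the method. At its $i$th counted request, choose $u_i$ orthogonal to $u_1,\dots,u_{i-1}$ and to all vectors submitted so far, including the current ones. By (6), each answer depends only on the $u_i$ already chosen, so the construction is consistent.

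Suppose the method returns a point $x$ after fewer than $n$ counted requests. Choose the remaining $u_i$ in the same way, and orthogonal to $x$ as well. Then

$$\|x-\hat x\|\ge|u_n^T\hat x|=\zeta_J>e^{-t}$$

by (5), and the method fails. $\square$

The proof also works in finite dimension, as long as $\dim H$ is at least $n$ plus the number of vectors submitted or returned by the method. Here $n\le\sum d(t_j)\le3K^2t$.

## 3 A new restart condition

We use the search directions of Neumaier [16]. They are normalized by $g_k^Tp_k=-1$, and $p_k$ is the vector with this property that is nearest to $p_{k-1}$:

$$p_k=p_{k-1}-\lambda_kg_k,\qquad\lambda_k=\frac{1+g_k^Tp_{k-1}}{\|g_k\|^2}. \tag{7}$$

When the $\lambda_k$ are positive, these are multiples of the directions of Dai & Yuan [6]. A *restart* at $k$ replaces $p_{k-1}$ by $0$ in (7).

The line search first evaluates $f(x+hp)$ with $h=1/\|p\|^2$. Quadratic interpolation then suggests the step size

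$$\alpha=\frac{h^2}{2\,\big(f(x+hp)-f(x)+h\big)}. \tag{8}$$

It is accepted if the denominator is positive and

$$\tfrac14\alpha\le f(x)-f(x+\alpha p)\le\tfrac34\alpha. \tag{9}$$

Otherwise we call any line search that is efficient in the sense of Warth & Werner [20]. In our normalization, this means that $f$ decreases by at least a fixed positive multiple of $1/\|p\|^2$.

The iteration is divided into *stages*. A stage that begins at index $l$ with $\|g_l\|=\gamma$ has the tolerance

$$\tau=\varphi(\gamma):=\begin{cases}\gamma\log(1/\gamma)&\text{if }\gamma\le1/e,\\ 1/e&\text{otherwise.}\end{cases}$$

The next stage begins at the first $k$ with $\|g_k\|\le\tau\gamma$. Thus $\tau$ plays the part of the forcing term of Dembo, Eisenstat & Steihaug [8]. Within a stage we test

$$|g_j^Tg_k|\le\tau\|g_j\|\|g_k\|\qquad\text{for }j\in\{l,l+1\},\ j<k. \tag{10}$$

*We restart at the first violation of* (10), *and not again in the same stage.*

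In contrast to [16, 19], the current gradient is compared with two gradients that stay fixed during the stage. Tests of a different kind over long blocks of iterations are used in [11].

**3.1. Algorithm.** *Conjugate gradients with at most one restart per stage*

Purpose: finds a local minimizer or stationary point of $f$

Input: $x$ (starting point)

start:
&emsp;$g=g(x)$, $p=0$, $\gamma=\infty$, $\tau=1$

repeat while $g\ne0$:
&emsp;if $\|g\|\le\tau\gamma$ &emsp;! a stage begins
&emsp;&emsp;$\gamma=\|g\|$, $\tau=\varphi(\gamma)$, list = empty, restarted = false
&emsp;if not restarted, and $|v^Tg|>\tau\|v\|\|g\|$ for some $v$ in the list
&emsp;&emsp;$p=0$, restarted = true
&emsp;if the list has fewer than two entries, append $g$
&emsp;$p=p-(1+g^Tp)\,g/\|g\|^2$
&emsp;find $\alpha$ by the line search described above
&emsp;$x=x+\alpha p$, $g=g(x)$

The *eager variant* sets $p=0$ and restarted = true at the beginning of every stage. The results of Sections 4 and 5 hold for both versions unless stated otherwise. If the algorithm stops, we regard the sequence of iterates as constant from then on.

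**3.2. Proposition.** *(i) If $g$ is Lipschitz continuous, both versions satisfy $\inf\|g_k\|=0$ or $\inf f_k=-\infty$.*

*(ii) On a strictly convex quadratic, Algorithm 3.1 never restarts and produces the iterates of linear conjugate gradients.*

*Proof.* (i) This is the argument of [16]. If $L$ is a Lipschitz constant for $g$, the right inequality in (9) forces $\alpha\ge1/(2L\|p\|^2)$. So every step is efficient. By (7), $\|p_k\|^2\le\|p_{k-1}\|^2+\|g_k\|^{-2}$, with or without a restart. If $\inf\|g_k\|>0$, then $\|p_k\|^2=O(k)$, and the decreases of $f$ have a divergent sum.

(ii) The step (8) is exact and satisfies (9). Hence (7) gives multiples of the Fletcher-Reeves directions [16, Theorem 4.1]. The gradients are then mutually orthogonal, and (10) always holds. $\square$

## 4 A bound for the length of a stage

In this section $f\in\mathcal F(E,K)$, and $H$ has any dimension.

**4.1. Lemma.** *Suppose that $\|x_l-\hat x\|\le K^{-2}$ and $\gamma=\|g_l\|\le K^{-8}$. Then for all $k\ge l$,*

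$$\|x_k-\hat x\|\le K\gamma,\qquad\|g_k\|\le K^2\gamma. \tag{11}$$

*As long as $g_k\ne0$, the step (8) is accepted, and*

$$g_{k+1}-g_k=\alpha_kA_kp_k,\qquad\alpha_k\,p_k^T\bar A_kp_k=1. \tag{12}$$

*Here $A_k$ and $\bar A_k$ are self-adjoint, have their spectra in $[1/K,K]$, and differ from $A$ by at most $K^5\gamma$.*

*Proof.* In the ball of radius $K^{-2}$ about $\hat x$, all Hessians have their spectra in $[1/K,K]$. So there

$$\|x-\hat x\|^2/(2K)\le f(x)-f(\hat x)\le K\|g(x)\|^2/2,\qquad\|g(x)\|\le K\|x-\hat x\|.$$

Hence (11) holds whenever $x_k$ lies in this ball and $f_k\le f_l$. We show that these two properties pass from $k$ to $k+1$.

The trial step has length $1/\|p_k\|\le\|g_k\|\le K^2\gamma$. By Taylor's formula, (8) gives the second equation in (12), where $\bar A_k$ is a weighted mean of the Hessians along the trial step. Thus $\|\alpha_kp_k\|\le K/\|p_k\|\le K^3\gamma$. Both steps stay within $K^4\gamma\le K^{-2}$ of $\hat x$, where $\|G(x)-A\|\le K^5\gamma$. The first equation in (12) holds with the mean Hessian $A_k$ along the second step.

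Finally,

$$f_k-f(x_k+\alpha_kp_k)=\alpha_k\big(1-\tfrac12\alpha_kp_k^TA'p_k\big)$$

with another mean Hessian $A'$. Since $\alpha_k\|p_k\|^2\le K$, we have $|\alpha_kp_k^TA'p_k-1|\le2K^6\gamma\le\frac12$. So (9) holds. $\square$

The next theorem is the main step. It shows that a stage makes nearly the progress of the best polynomial in two situations: after a restart, and while (10) holds. In the second situation nothing is assumed about the direction inherited from earlier stages.

**4.2. Theorem.** *Let a stage begin at $x_l$, where $\|x_l-\hat x\|\le K^{-2}$, $\|g_l\|=e^{-w}$ and $w\ge C\log K$. Let $\tau\le\rho\le1$, and let $n$ be an integer with $1\le n\le4K^2w$ and*

$$\theta:=\varepsilon_n(E_{2w/3})\le\frac{\rho}{25K^4w}. \tag{13}$$

*Then $\|g_k\|\le\rho\|g_l\|$ for some $k$ with $l<k\le l+3n$. For the eager variant one can take $k\le l+n$.*

*Proof.* Assume the contrary. Since $\rho\ge\tau$, no new stage begins in the stated range of indices. Either the restart occurs at an index at most $l+2n$ (at $l$ for the eager variant), or (10) holds up to the index $l+2n$.

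We can therefore select successive nonzero gradients, renumbered as $g_0,\dots,g_m$, with no restart at $1,\dots,m-1$, such that one of the following holds for $v_k=g_k/\|g_k\|$:

(R) $m=n$, and there is a restart at $0$;

(S) $m=2n$, and $|v_j^Tv_k|\le\tau$ for $j\in\{0,1\}$ and $j<k\le m$.

By (11) and our assumption,

$$z_k:=\|g_0\|/\|g_k\|\le K^2/\rho\qquad(0\le k\le m). \tag{14}$$

Call a quantity *negligible* if its norm is at most $(Kw)^ce^{-w}$ for an absolute constant $c$. Examples are $\tau=we^{-w}$ and $\delta:=K^5\tau$. Since $m\le8K^2w$, negligible quantities stay negligible when multiplied by fixed powers of $K$ and $m$. Only finitely many constants $c$ will occur. Thus, for large $C$, all negligible quantities have norm at most $e^{-2w/3}$.

(i) *A perturbed three-term recurrence.* For $0\le k<m$ put

$$a_k=\frac{\|g_k\|}{\sqrt{\alpha_k}},\qquad b_k=\frac{\|g_{k+1}\|}{\sqrt{\alpha_k}},\qquad\sigma_k=\frac{g_k^Tg_{k+1}}{\alpha_k},\qquad\eta_{k+1}=g_{k+1}^Tp_k.$$

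The operators $A_k$ and $\bar A_k$ are within $\delta$ of $A$. From (12) we get $\alpha_k\|p_k\|^2\le K$ and $\eta_{k+1}=\alpha_kp_k^T(A_k-\bar A_k)p_k$. Hence

$$|\eta_{k+1}|\le2K\delta\le\tfrac12,\qquad\|g_k\|\|p_k\|\le\sqrt K\,a_k,\qquad\|g_{k+1}\|\|p_k\|\le\sqrt K\,b_k. \tag{15}$$

Also by (12),

$$\sqrt{\alpha_k}\,A_kp_k=b_kv_{k+1}-a_kv_k, \tag{16}$$

and taking norms gives $a_k^2+b_k^2-2\sigma_k\le K^3$.

For $0<k<m$, equations (7) and (12) give

$$p_{k-1}^TA_kp_k=\frac{\eta_{k+1}-\eta_k}{\alpha_k}+\lambda_k\sigma_k,\qquad p_k^TA_{k-1}p_{k-1}=\lambda_k\sigma_{k-1}.$$

Subtract these equations, and use (15) and $\lambda_k\ge1/(2\|g_k\|^2)$. This yields

$$|\sigma_k-\sigma_{k-1}|\le4K\delta\,a_kb_{k-1}+8K\delta\,a_k^2\le10K\delta\,(a_k^2+b_{k-1}^2).$$

In case (R) we have $\sigma_0=-\eta_1a_0^2$, and in case (S) we have $|\sigma_0|\le\tau a_0b_0$. With $M=\max_{k<m}(a_k^2+b_k^2)$, it follows in both cases that $|\sigma_k|\le20mK\delta M$. Hence $M\le K^3+40mK\delta M$. We conclude that $M\le2K^3$ and that all $\sigma_k$ are negligible.

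Put $b_{-1}=a_m=0$. Let $T$ be the symmetric tridiagonal matrix with indices $0,\dots,m$ and entries

$$T_{kk}=a_k^2+b_{k-1}^2,\qquad T_{k,k+1}=-a_kb_k.$$

Then $\|T\|=O(K^3)$. Let $V=(v_0,\dots,v_m)$ and $F=AV-VT$.

For $0<k<m$, (7) reads $(1+\eta_k)v_k=\|g_k\|(p_{k-1}-p_k)$. Apply $A$, replace it on the right by $A_{k-1}$ and $A_k$ respectively, and insert (16). By (15), this shows that $Fe_k$ is negligible. In case (R) the same holds for $k=0$, since then $v_0=-\|g_0\|p_0$.

Let $\Pi$ be the projector onto the coordinates $0,\dots,m-1$. Let $\Pi'=\Pi$ in case (R), and let $\Pi'$ project onto the coordinates $1,\dots,m-1$ in case (S). We have shown that $F\Pi'$ is negligible.

(ii) *An exact recurrence in a larger space.* Let $\hat A=\operatorname{diag}(A,\dots,A)$ on $H^{m+1}$. We construct orthonormal vectors $Q=(q_0,\dots,q_m)$ in $H^{m+1}$ and a self-adjoint operator $\tilde A$ such that

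$$\tilde A-\hat A\ \text{ is negligible},\qquad\tilde AQ\Pi'=QT\Pi'. \tag{17}$$

In case (R) this is Chen's form [3] of Greenbaum's theorem [10], obtained by iterating an augmentation of Paige [18]. We give the details because we also need case (S), in which the recurrence has no correct start.

Write $V^TV=I+U+U^T$ with $U$ strictly upper triangular. The matrix $Z=TU-UT$ is upper triangular. For $k<m$ its diagonal entries are $\sigma_k-\sigma_{k-1}$, where $\sigma_{-1}=0$. The symmetry of $V^TAV$ gives

$$Z-Z^T=V^TF-F^TV.$$

So $Z_{jk}$ is negligible for $j<k<m$, except possibly for $j=0$ in case (S). But in that case the first two rows of $U$ are negligible, and hence so is the first row of $Z$. Thus $Z\Pi$ is negligible in both cases.

Put $Y=(I+U)^{-1}$ and $S=I-Y=UY$. Then $S^{m+1}=0$ and

$$(VY)^T(VY)=Y^T+Y-Y^TY=I-S^TS.$$

In particular, $\|S\|\le1$ and $\|Y\|\le2$. Let $X_i=S^iY$, and let $Q$ have the block rows $VX_0,\dots,VX_m$. Since $S$ and $Y$ commute, the sum

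$$Q^TQ=\sum_{i=0}^m(S^i)^T(I-S^TS)S^i$$

telescopes to $I$.

The $i$th block row of $\hat AQ-QT$ is

$$FX_i+V(TX_i-X_iT).$$

We have $TS-ST=-(TY-YT)=YZY$, and upper triangular matrices leave the range of $\Pi$ invariant. The product rule for commutators and $\|S\|\le1$ therefore show that $(TX_i-X_iT)\Pi$ is negligible.

In case (R), $FX_i\Pi'=F\Pi X_i\Pi'$ is negligible as well. In case (S) we must also account for the column $Fe_0$, whose norm is $O(K^3)$. It is multiplied by the first row of $X_i\Pi'$. This row is negligible, because the first row of $S=UY$ is negligible, $X_0=I-S$, and $e_0^T\Pi'=0$.

Hence $R=(QT-\hat AQ)\Pi'$ is negligible in both cases. Since $\Pi'Q^TR$ is symmetric, the operator

$$\tilde A=\hat A+RQ^T+QR^T-Q(\Pi'Q^TR)Q^T$$

is self-adjoint and satisfies (17). Its spectrum lies in $E_{2w/3}$, so $\|\tilde A^{-1}\|\le K$.

Since $Se_0=0$, we have $q_0=(v_0,0,\dots,0)$. In case (S), $Se_1=(v_0^Tv_1)e_0$ is negligible, and hence so is $q_1-(v_1,0,\dots,0)$.

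(iii) *The polynomial bound.* We shall find $u\in H^{m+1}$ with

$$q_0^Tu\ge\tfrac12,\qquad q_0^T\tilde A^ju=0\quad(1\le j\le n),\qquad\|u\|\le2K^2+\sum_{k=1}^nz_k. \tag{18}$$

Note that $z_0=1$ and $b_kz_{k+1}=a_kz_k$.

In case (R), take $u=Qz$ with $z=(z_0,\dots,z_n)^T$. The components $0,\dots,n-1$ of $Tz$ vanish. For $1\le j\le n$, (17) gives $\tilde A^jq_0=QT^je_0$, so

$$u^T\tilde A^jq_0=(Tz)^TT^{j-1}e_0=0.$$

The other two conditions in (18) are clear.

In case (S), put

$$u_k=z_k\tilde A^{-1}(a_k^2q_k-a_kb_kq_{k+1})\qquad(0\le k<m).$$

For $0<k<m$ we have $\tilde A(u_k-u_{k-1})=z_kQTe_k=z_k\tilde Aq_k$. Hence

$$u:=u_n=u_0+\sum_{k=1}^nz_kq_k .$$

By definition, $\tilde Au$ lies in the span of $q_n$ and $q_{n+1}$. By (17) and $m=2n$, the vector $\tilde A^ju$ lies in the span of $q_{n-j+1},\dots,q_{n+j}$ for $1\le j\le n$. So it is orthogonal to $q_0$.

By (16), $a_0^2v_0-a_0b_0v_1=-\|g_0\|A_0p_0$, and by (15), $\|g_0\|\|p_0\|\le\sqrt2K^2$. Therefore $u_0$ differs negligibly from $(-\|g_0\|p_0,0,\dots,0)$. Thus $\|u_0\|\le2K^2$, and $q_0^Tu=q_0^Tu_0$ differs negligibly from $-g_0^Tp_0=1$. This proves (18).

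Finally, let $P$ attain the minimum $\theta$. Then (18), (14) and (13) give

$$1\le2\,q_0^TP(\tilde A)u\le2\theta\|u\|\le6nK^2\theta/\rho\le24/25,$$

a contradiction. $\square$

## 5 An optimality theorem

Let $N_{\rm CG}(s,t)$ be the least $k$ such that the iterates $x_k,x_{k+1},\dots$ lie within $e^{-t}$ of $\hat x$, for every $f\in\mathcal F(E,K)$ with $\|x_0-\hat x\|\le e^{-s}$. For $s\ge C\log K$, Lemma 4.1 shows that an iteration costs one gradient and two function values. Hence $N(s,t)\le N_{\rm CG}(s,t)$.

**5.1. Theorem.** *Let $s\ge C\log K$ and $t\ge2s$. In any dimension,*

$$N_{\rm CG}(s,t)\le60\,\Phi(s/2,t). \tag{19}$$

*If $\dim H=\infty$, then (3) holds, and*

$$N_{\rm CG}(s,t)\le1440\,N(s,t)+360\,d(s/2),\qquad N_{\rm CG}(s,t)\le1440\,N(s/4,t). \tag{20}$$

*Proof.* Let $e^{-w_i}$ be the gradient norm at the beginning of stage $i$. Then

$$w_0\ge s-\log K\ge\tfrac{15}{16}s,\qquad w_{i+1}\ge2w_i-\log w_i\ge\tfrac32w_i. \tag{21}$$

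By Lemma 4.1, Theorem 4.2 applies to every stage. Take $\rho=\tau$ and $n=2d(2w_i/3)\le4K^2w_i$. The square of a polynomial admissible for $d(2w_i/3)$ shows that $\theta\le e^{-4w_i/3}$, which implies (13). By (4), the length of stage $i$ is therefore at most

$$6\,d(2w_i/3)\le60\,\Phi(8w_i/15,\,2w_i/3). \tag{22}$$

By (11), the required accuracy is reached and kept as soon as a gradient has norm at most $e^{-t}/K$. So only stages with $w_i<t+\log K$ need to be counted. By (21), their intervals $[8w_i/15,2w_i/3]$ are disjoint and contained in $[s/2,t]$. This proves (19).

The remaining assertions follow from Theorem 2.2, applied with $s$ and with $s/4$, and from $\Phi(s/2,2s)\le6d(s/2)$. $\square$

The proof does not use the initial value of $p$. Hence the bound applies to any run that converges to $\hat x$, counted from the first stage that begins within $e^{-s}$ of $\hat x$.

Chebyshev polynomials give $d(u)=O(\sqrt\kappa\,u)$ with $\kappa=\max E/\min E$, so (19) always implies the accelerated bound $O(\sqrt\kappa\,t)$. For clustered spectra it can be far smaller. As $t\to\infty$, the result can be expressed through the complexity $D(t)$ of the quadratic problem alone.

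**5.2. Theorem.** *Let $\dim H=\infty$. Fix $E$, $K$ and $s\ge C\log K$, and let $t\to\infty$.*

*(i) With $\Psi(t)=\int_1^tD(u)\,du/u$,*

$$\big(\tfrac1{24}-o(1)\big)\Psi(t)\le N(s,t)\le N_{\rm CG}(s,t)\le\big(120+o(1)\big)\Psi(t).$$

*(ii) If $D(\lambda t)/D(t)\to\lambda$ for every $\lambda>0$, then the eager variant satisfies*

$$N_{\rm CG}(s,t)\sim N(s,t)\sim D(t).$$

*Proof.* The minimum $\varepsilon_n(E)$ is attained by a product of at most $n$ factors $1-z/\zeta$ with $\zeta\in[1/K,K]$. This follows from alternation if $E$ has more than $n$ points, and is clear otherwise. On $[1/K,K]$, the derivative of such a product is bounded by $nK^{2n-1}\le K^{3n}$. Hence

$$\varepsilon_n(E_t)\le\varepsilon_n(E)+K^{3n}e^{-t}. \tag{23}$$

(i) Since $\Psi(t)\to\infty$ and $D\le d$, it suffices by (3) to show that $d(t)\le2D(t)$ for large $t$. The function $D$ is nondecreasing and subadditive, so $\ell=\lim D(t)/t$ exists.

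If $\ell=0$, then (23) gives $\varepsilon_{D(t)}(E_t)\le e^{-t/2}$ for large $t$, and we square the polynomial.

If $\ell>0$, fix $u>1$ with $D(u)\le\frac32\ell(u-1)$. By (23), $\varepsilon_{D(u)}(E_t)\le e^{1-u}$ for large $t$. Taking powers gives $d(t)\le\lceil t/(u-1)\rceil D(u)$, which is eventually at most $2D(t)$.

(ii) For the lower bound, apply Lemma 2.1 with $X=E$ and $n=D(t-s-2\log K)$. The minimizer of $\frac12y^TTy-K^{-1}e^{-s}e_1^Ty$ has norm at most $e^{-s}$, and its last component exceeds $e^{-t}$. Part (iii) of the proof of Theorem 2.2 gives $N(s,t)\ge n\sim D(t)$.

For the upper bound, fix an integer $j\ge18K^2\log K$. Consider a stage with $w<t+\log K$, and put

$$u=\min(w-\log w,\ t+\log K-w).$$

A reduction of the gradient norm by the factor $\rho=e^{-u}\ge\tau$ either ends the stage or reaches the required accuracy.

Let $w$ be large in terms of $j$, $K$ and $E$. Since $D(w/j)\le2K^2w/j$, (23) provides a polynomial of degree at most $D(w/j)$ that is bounded on $E_{2w/3}$ by

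$$e^{-w/j}+e^{-w/3}\le2e^{-w/j}.$$

Raise it to the power $\lceil ju/w\rceil+1\le j+1$. The result has degree at most $4K^2w$ and is bounded by $2^{j+1}e^{-u-w/j}$, so (13) holds. By Theorem 4.2 and the hypothesis on $D$, the reduction takes at most

$$\Big(\frac{ju}w+2\Big)D(w/j)\le\Big(1+\frac1j\Big)\Big(u+\frac{2w}j\Big)\frac{D(w)}w \tag{24}$$

iterations.

Summed over the stages, $\sum u\le t+\log K$ and $\sum w\le3(t+\log K)$ by (21). Since $D$ is monotone, the hypothesis holds uniformly for $\lambda\in[1/j,2]$. So the stages with $w\ge t/j$ contribute at most $(1+O(1/j)+o(1))D(t)$.

In the earlier stages, (24) is $O(D(w))$, and the numbers $D(w_i)$ eventually grow geometrically. These stages contribute $O(D(t/j))=O(D(t)/j)$. By (22), the initial stages in which $w$ is not yet large contribute an amount bounded independently of $t$. Thus

$$\limsup_{t\to\infty}N_{\rm CG}(s,t)/D(t)\le1+O(1/j)$$

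with an absolute constant. Now let $j\to\infty$. $\square$

**5.3. Examples.** Let $K\ge4$ and $E=\{1\}\cup\{1+\nu_j:j\ge1\}$, where $1\ge\nu_1>\nu_2>\dots\to0$. Placing zeros at the first $n$ eigenvalues gives $\varepsilon_n(E)\le\nu_1\cdots\nu_n$. Interpolation at distinct points $z_0,\dots,z_n\in E$ gives

$$\frac1{\varepsilon_n(E)}\le\sum_i\prod_{l\ne i}\frac2{|z_i-z_l|}. \tag{25}$$

(a) Let $\nu_j=j^{-a}$ with $a>0$, and use the points $1+\nu_j$ with $n\le j\le2n$. Then $|z_i-z_l|\ge a(2n)^{-a-1}|i-l|$, so the right side of (25) is at most $(4/a)^n(2n)^{(a+1)n}/n!$. Thus $\log(1/\varepsilon_n(E))=an\log n+O(n)$, and $D(t)\sim t/(a\log t)$. By Theorem 5.2(ii), the eager variant satisfies locally

$$\|x_k-\hat x\|\le k^{-(a-o(1))k}.$$

In infinite dimension, no deterministic method can guarantee a larger exponent than $a$. To leading order, the nonlinearity costs nothing.

(b) Let $\nu_j=\exp(-2^j)$, and use the first $n+1$ eigenvalues. Since $|\nu_i-\nu_l|\ge\nu_l/2$ for $i\ne l$, we find

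$$2^n\le\log(1/\varepsilon_n(E))\le2^{n+2}+O(n).$$

So $D(t)=\log_2t+O(1)$, whereas $N(s,t)$ is of the order $(\log t)^2$ by Theorem 5.2(i). Here the nonlinearity squares the order of the work, and no deterministic method avoids this loss in infinite dimension.

## Conclusion

Near a strong local minimizer with Lipschitz continuous Hessian, the cost of minimization in high dimension is governed by the integral (2), which depends only on polynomial approximation near the spectrum. A conjugate gradient method attains this cost at high accuracy up to an absolute factor, for all spectra at once. It needs one interpolation step per line search and a conjugacy test against two stored gradients. Global convergence under efficient line searches is retained, and so is the behavior on quadratics.

The results are local, concern the worst case, and assume exact arithmetic. The lower bound is proved for deterministic methods and needs the dimension to be large compared with the number of evaluations. We made no attempt to reduce the constants in (3). The exact leading constant is determined here only for the spectra of Theorem 5.2(ii).

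## References

1. Y. Arjevani, O. Shamir and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, Math. Programming 178 (2019), 327–360.

2. Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, Math. Programming 184 (2020), 71–120.

3. T. Chen, A simple stability analysis of the Lanczos algorithm in finite precision arithmetic, arXiv:2608.21268 (2026).

4. A.I. Cohen, Rate of convergence of several conjugate gradient algorithms, SIAM J. Numer. Anal. 9 (1972), 248–259.

5. H.P. Crowder and P. Wolfe, Linear convergence of the conjugate gradient method, IBM J. Res. Develop. 16 (1972), 431–433.

6. Y.H. Dai and Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, SIAM J. Optimization 10 (1999), 177–182.

7. S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530 (2023).

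8. R.S. Dembo, S.C. Eisenstat and T. Steihaug, Inexact Newton methods, SIAM J. Numer. Anal. 19 (1982), 400–408.

9. B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor and F. Pedregosa, Super-acceleration with cyclical step-sizes, in: Proc. AISTATS 2022.

10. A. Greenbaum, Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences, Linear Algebra Appl. 113 (1989), 7–63.

11. S. Karimi and S. Vavasis, Detecting and correcting the loss of independence in nonlinear conjugate gradient, arXiv:1202.1479 (2012).

12. I. Kuruzov, I. Dorofeev and A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727 (2026).

13. C. Musco, C. Musco and A. Sidford, Stability of the Lanczos method for matrix function approximation, in: Proc. SODA 2018.

14. A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992), 153–175.

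15. A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York 1983.

16. A. Neumaier, On convergence and restart conditions for a nonlinear conjugate gradient method, Manuscript, Universität Wien, August 1997.

17. A. Neumaier, M. Kimiaei and B. Azmi, Globally linearly convergent nonlinear conjugate gradients without Wolfe line search, Optimization Online, December 2022.

18. C.C. Paige, An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process, SIAM J. Matrix Anal. Appl. 31 (2010), 2347–2359.

19. M.J.D. Powell, Restart procedures for the conjugate gradient method, Math. Programming 12 (1977), 241–254.

20. W. Warth and J. Werner, Effiziente Schrittweitenfunktionen bei unrestringierten Optimierungsaufgaben, Computing 19 (1977), 59–72.

21. R. Winther, Some superlinear convergence results for the conjugate gradient method, SIAM J. Numer. Anal. 17 (1980), 14–17.
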